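\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rev}{\sigma^{\mathrm{rev}}}
\newcommand{\supp}{\mathop{\rm supp}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Disintegration of Risk in Reverse Time: Filtering, Uniqueness, and Complexity for Partially Observable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

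\begin{abstract}
We consider multi-stage partially observable systems whose costs are not observed, because they depend on a hidden state with $d$ values. We show that if the risk of the hidden path is disintegrated in reverse time, then every law invariant convex risk measure yields an exact recursive filter of dimension $2d-1$, dynamic programming equations, and a fully polynomial approximation scheme for fixed $d$. We prove that no continuous risk form has a smaller filter, and that only reverse disintegrations attain this dimension. We then analyze all other orders of disintegration. Unless the risk measure is entropic, the least dimension of a filter grows linearly with a combinatorial height of the order. For the usual coherent measures, the chronological order makes approximation PSPACE-hard with only two hidden states.
\end{abstract}

\section{Introduction}

The control of partially observable Markov systems rests on filtering. The state has an observed part $x_t$ and a hidden part $y_t$, which takes $d$ values. When the expected cost is minimized, the past observations can be replaced by the conditional distribution of $y_t$, called the belief \cite{Astrom}. In risk-averse control of fully observed systems, nested compositions of risk measures lead to dynamic programming equations \cite{Rusz}. The two theories were merged in \cite{FanRusz} for costs that are known to the controller. In the treatment of a patient or the operation of a deteriorating machine, however, the costs depend on the hidden state and are hidden as well. We call such costs \emph{latent}. Every observation then changes the assessment of the costs already incurred, and a risk-averse controller has to remember something about their distribution.

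Finite-dimensional filters for latent costs are known for the exponential utility \cite{Whittle,JBE} and for sums of exponentials \cite{AKLO}. For a general utility, the state used in \cite{BR} is the joint conditional law of the hidden state and the accumulated cost, which is infinite-dimensional. The state in the robust filtering theory of \cite{Cohen} is infinite-dimensional too. The risk filters of \cite{BCR} allow latent costs when the hidden state is a constant parameter. Recent planning methods based on the Average Value at Risk replace the latent cost by a function of the belief \cite{PI1,PI2}. To our knowledge, no coherent evaluation of the latent costs of a moving hidden state has been known to have a finite-dimensional filter, except those built from the expectation and the worst case.

Dentcheva and Ruszczy\'nski \cite{DR} treated the two-stage problem by means of \emph{risk forms}, which are functionals of both a cost and a probability measure. They pointed out that the disintegration of a risk form need not follow the order of time. We show that this freedom resolves the multi-stage problem. The observations have to be conditioned on in the order in which they arrive. The hidden variables are never revealed, and so their order can be chosen.

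In Section \ref{s:reverse}, we condition on the last hidden variable first. For every law invariant convex risk measure, the belief and one additional vector in $\Rb^d$ then form an exact recursive filter. The resulting criterion is a convex risk form of the total cost and is time consistent for the controller. For the expectation, our recursion is the known forward smoothing recursion for additive functionals \cite{Cappe,DDS}, from which we borrow the use of backward kernels.

Our second contribution is a converse. In Section \ref{s:unique}, we consider all continuous risk forms on hidden paths, without assuming convexity, law invariance, or a nested structure. We prove that a filter has dimension at least $2d-1$, and that equality forces the reverse disintegration. This is in the spirit of the characterizations of exponential families by continuous sufficient statistics \cite{BNP}.

In Section \ref{s:orders}, we treat every order of disintegration and every law invariant convex risk measure. Either the measure is entropic, in which case the order is irrelevant, or the least dimension of a filter lies between $h/2$ and $2d^2h$. Here $h$ is the \emph{height} of the order, which equals $1$ for the reverse order and the elapsed time for the chronological one. Entropic measures are known to be those whose nested compositions remain law invariant \cite{KS,BPS}. We find that they are also the only ones whose chronological compositions have filters of bounded dimension.

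Finally, in Section \ref{s:complexity}, we show that the height also governs memory and computation. For fixed $d$, bounded height gives a fully polynomial approximation scheme. For the usual coherent measures, unbounded height rules out controllers of polynomial size, and the chronological order is PSPACE-hard to approximate with $d=2$. The hardness results of \cite{PT}, and their extension to risk measures in \cite{LRZK}, use a number of hidden states that grows with the input.

\section{Risk Models with Latent Costs}
\label{s:model}

The state and control spaces in this paper are finite. Following \cite{DR}, a \emph{risk form} on a finite set is a real functional $\rho[Z,P]$ of a function $Z$ and a probability measure $P$ on that set. We call it \emph{regular} if it is nondecreasing in $Z$, satisfies $\rho[0,P]=0$ and $\rho[Z+a,P]=\rho[Z,P]+a$ for $a\in\Rb$, and depends on $Z$ only through its values on $\supp P$. A regular form lies between the extreme values of $Z$ on $\supp P$, and it is $1$-Lipschitz in $Z$ for the maximum norm.

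\begin{definition}
\label{d:averse}
A \emph{risk-averse form} is a risk form given on all finite sets by
\begin{equation}
\label{Kusuoka}
\sigma[Z,P]=\sup_{g\in\Gc}\Big\{\min Z+\int_{\min Z}^{\max Z} g\big(P\{Z>\eta\}\big)\,d\eta-\kappa(g)\Big\}.
\end{equation}
Here $\Gc$ is a nonempty set of concave nondecreasing functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$, and $\kappa:\Gc\to[0,\infty)$ has infimum $0$. The form is \emph{coherent} if it is positively homogeneous in $Z$.
\end{definition}

Formula \eqref{Kusuoka} is the Kusuoka representation. It covers all normalized law invariant convex risk measures on an atomless space; see \cite[Ch.~4]{FS} and \cite[Sec.~3]{DR}. A risk-averse form is regular and convex in $Z$, depends only on the law of $Z$, and satisfies $\sigma[Z,P]\ge\Eb_P Z$. The \emph{entropic} forms are $\gamma^{-1}\log\Eb_P e^{\gamma Z}$ with $0<\gamma<\infty$, together with their limits $\Eb_PZ$ and $\max_{\supp P}Z$.

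\begin{lemma}
\label{l:Lipschitz}
If $\sigma$ is risk averse and $e^{-a}P\le P'\le e^aP$, then
\[
\big|\sigma[Z',P']-\sigma[Z,P]\big|\le \max_{\supp P}|Z'-Z|+a(\max Z-\min Z).
\]
\end{lemma}
\begin{proof}
By regularity, we may assume that $Z'=Z$. Concavity gives $g(e^{-a}p)\ge e^{-a}g(p)\ge g(p)-a$. Hence the integrands in \eqref{Kusuoka} for $P$ and $P'$ differ by at most $a$.
\end{proof}

The system has observed states $\Xc$, hidden states $\Yc=\{0,\dots,d-1\}$ with $d\ge2$, and controls $\Uc$. At stage $t=1,\dots,T$, a policy $\pi$ selects a control $u_t=\pi_t(x_0,\dots,x_{t-1})$ from a nonempty set $U_t(x_{t-1})\subset\Uc$. The state then moves according to a kernel $K_t$, and an unobserved cost $c_t$ is incurred. The state $x_0$ is given. We assume that $y_0=y_T=0$, which can always be arranged by adding a stage at each end. Thus the hidden path lies in $\Yc^{T-1}$.

An observed transition $(x,u,x')$ defines a pair $A_t^{x,u,x'}=(M,C)$ of $d\times d$ matrices of weights and costs:
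\[
M(y,y')=K_t(x',y'\,|\,x,y,u),\qquad C(y,y')=c_t(x,y,u,x',y').
\]
A \emph{record} of length $t$ is any sequence $\bA=(A_1,\dots,A_t)$ of pairs $A_s=(M_s,C_s)$ such that $M_s\ge0$ and row $0$ of $M_1\cdots M_t$ is nonzero. It defines a measure and a cost on $\Yc^t$:
\[
P_{\bA}(y)\propto\prod_{s=1}^tM_s(y_{s-1},y_s),\qquad Z_{\bA}(y)=\sum_{s=1}^tC_s(y_{s-1},y_s).
\]
The \emph{belief} $\xi(\bA)$ is the law of $y_t$ under $P_{\bA}$, written as a row vector. If the record comes from an observed history, then $P_{\bA}$ is the conditional law of the hidden path. Conversely, after scaling the weights, every record comes from a history of some system.

A record is \emph{complete} if $t=T$ and only column $0$ of $M_T$ is nonzero. For a complete record and a risk form $\rho$ on $\Yc^{T-1}$, we write $\rho(\bA)=\rho[Z_{\bA},P_{\bA}]$. A \emph{continuation} of a record $\bA$ is a sequence of pairs $\bF$ such that the concatenation $\bA\bF$ is complete.

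As in \cite[Sec.~6]{DR}, we first evaluate the risk of the hidden variables given the observations, using a regular form $\rho$. The observations are then evaluated in the usual nested way by a risk-averse form $\tau$. For a policy $\pi$ and histories of positive probability, we set
\begin{equation}
\label{criterion}
\begin{aligned}
J_T(x_0,\dots,x_T)&=\rho(\bA),\\
J_{t-1}(x_0,\dots,x_{t-1})&=\tau\big[J_t(x_0,\dots,x_{t-1},\cdot),\,Q_t(x_{t-1},u_t,\xi_{t-1})\big].
\end{aligned}
\end{equation}
Here $\bA$ is the record of the history, $\xi_{t-1}$ is the belief after $t-1$ stages, and $Q_t(x,u,\xi)$ is the law $x'\mapsto\xi M_t^{x,u,x'}\1$ of the next observation. The problem is to minimize $J(\pi)=J_0$. Our main examples of $\rho$ are the following.

\begin{definition}
\label{d:order}
Let $\sigma$ be risk averse, and let $i_1\prec\dots\prec i_{T-1}$ be a linear order on $\{1,\dots,T-1\}$. Starting from $Z_{T-1}=Z$, eliminate the variables by setting
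\[
Z_{j-1}(y_{i_1},\dots,y_{i_{j-1}})=\sigma\big[Z_j(y_{i_1},\dots,y_{i_{j-1}},\cdot),\,P(y_{i_j}=\cdot\,|\,y_{i_1},\dots,y_{i_{j-1}})\big].
\]
The form $\sigma^\prec[Z,P]=Z_0$ is the \emph{disintegration in the order $\prec$}. The order $1\prec\dots\prec T-1$ is \emph{chronological}. The opposite order is \emph{reverse}, and its form is denoted by $\rev$.
\end{definition}

The values of $Z_j$ on null sets are irrelevant. With $\rho=\sigma^\prec$, the criterion $J(\pi)$ is a regular convex risk form of the total cost, and it dominates the expected cost. It is positively homogeneous if $\sigma$ and $\tau$ are coherent. All these properties are preserved by the compositions above.

\section{The Reverse Filter and Dynamic Programming}
\label{s:reverse}

We first specify what a filter has to retain.

\begin{definition}
\label{d:state}
An \emph{information state} of dimension $k$ for $\rho$ at time $t\in\{1,\dots,T-1\}$ is a mapping $S$ from the records of length $t$ to $\Rb^k$ such that:
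\begin{enumerate}
\item $S$ is continuous on every set of records in which the positions of the zero weights are fixed;
\item $S(\bA)=S(\bA')$ implies that $\xi(\bA)=\xi(\bA')$ and that $\rho(\bA\bF)=\rho(\bA'\bF)$ for all continuations $\bF$.
\end{enumerate}
\end{definition}

Condition (ii) says that $S$ suffices to predict the observations and to evaluate the final risk in every system with $d$ hidden states. Some continuity is needed, since otherwise one real number could encode the whole record.

For a record $\bA$, set $\xi_0=\delta_0$ and $W_0=0$, and define
\begin{gather}
\label{Bayes}
\xi_t=\frac{\xi_{t-1}M_t}{\xi_{t-1}M_t\1},\qquad
B_t(y'\,|\,y)=\frac{\xi_{t-1}(y')M_t(y',y)}{(\xi_{t-1}M_t)(y)},\\
\label{filter}
W_t(y)=\sigma\big[W_{t-1}(\cdot)+C_t(\cdot,y),\,B_t(\cdot\,|\,y)\big].
\end{gather}
If $\xi_t(y)=0$, we set $W_t(y)=0$. We call \eqref{Bayes}--\eqref{filter} the \emph{reverse filter} and abbreviate it as $(\xi_t,W_t)=\varPhi(\xi_{t-1},W_{t-1};A_t)$. It runs forward in time. The number $W_t(y)$ is the risk of the costs incurred so far, given that the present hidden state is $y$.

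\begin{theorem}
\label{t:reverse}
Let $\sigma$ and $\tau$ be risk-averse forms, and let $\rho=\rev$. Then the following statements hold:
\begin{enumerate}
\item $\rho(\bA)=W_T(0)$ for every complete record;
\item $(\xi_t,W_t)$ is an information state of dimension $2d-1$ at every time $t$;
\item $\min_\pi J(\pi)=v_0(x_0,\delta_0,0)$, where $v_T(x,\xi,W)=W(0)$ and
\[
v_{t-1}(x,\xi,W)=\min_{u\in U_t(x)}\tau\Big[x'\mapsto v_t\big(x',\varPhi(\xi,W;A_t^{x,u,x'})\big),\,Q_t(x,u,\xi)\Big].
\]
The minimizers define an optimal policy.
\end{enumerate}
\end{theorem}
\begin{proof}
Summing the weights over the earlier variables, we see that the marginal law of $(y_{t-1},\dots,y_{T-1})$ under $P_{\bA}$ is proportional to
\[
\xi_{t-1}(y_{t-1})\prod_{s\ge t}M_s(y_{s-1},y_s).
\]
Therefore, the conditional law of $y_{t-1}$ given all later variables is $B_t(\cdot\,|\,y_t)$. It does not depend on the stages after $t$.

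In the reverse order, Definition \ref{d:order} eliminates $y_1$ first, then $y_2$, and so on. We claim that the elimination of $y_1,\dots,y_{t-1}$ leaves, almost surely, the function
\[
W_t(y_t)+\sum_{s>t}C_s(y_{s-1},y_s).
\]
This holds for $t=1$, because $W_1=C_1(0,\cdot)$ on $\supp\xi_1$. If it holds for $t-1$, then only the terms $W_{t-1}(y_{t-1})+C_t(y_{t-1},y_t)$ involve $y_{t-1}$. The other terms can be taken outside $\sigma$, and \eqref{filter} gives the claim for $t$. The case $t=T$ is (i).

The pair $(\xi_t,W_t)$ has $2d-1$ free coordinates, and together with a continuation it determines $W_T(0)$. When the zero weights are fixed, so are the supports of all the measures $B_s(\cdot\,|\,y)$. Lemma \ref{l:Lipschitz} then gives continuity, which proves (ii).

By (i), $J_T=v_T(x_T,\xi_T,W_T)$. Backward induction in \eqref{criterion}, with the monotonicity of $\tau$, gives $J_t\ge v_t(x_t,\xi_t,W_t)$ for every policy, with equality for a policy that selects the minimizers. This proves (iii).
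\end{proof}

\begin{example}
For the Average Value at Risk at level $\alpha\in(0,1]$, equation \eqref{filter} reads
\[
W_t(y)=\min_{\eta\in\Rb}\Big\{\eta+\frac1\alpha\sum_{y'}B_t(y'\,|\,y)\big(W_{t-1}(y')+C_t(y',y)-\eta\big)_+\Big\}.
\]
For the entropic form with parameter $\gamma$, the vector $\xi_te^{\gamma W_t}$ evolves, up to normalization, by multiplication with the matrix of entries $M_te^{\gamma C_t}$. It is the classical risk-sensitive information state \cite{JBE}. If the costs do not depend on the hidden state, then $W_t$ is the accumulated cost. It separates from $v_t$, and we obtain belief-state equations as in \cite{FanRusz}. For $T=2$, we obtain the two-stage problem of \cite{DR} on finite spaces.
\end{example}

\section{Uniqueness of the Reverse Disintegration}
\label{s:unique}

Now let $\rho$ be any regular form on $\Yc^{T-1}$. For $t=2,\dots,T$ and $y\in\Yc$, with $y=0$ if $t=T$, we define its \emph{section}
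\[
\sigma_{t,y}[f,\mu]=\rho\big[f(y_{t-1}),P\big],
\]
where under $P$ the variable $y_{t-1}$ has law $\mu$, the variable $y_t$ equals $y$, and all other variables equal $0$. The sections are regular forms on $\Yc$. They involve only models with a single random coordinate.

\begin{theorem}
\label{t:unique}
Suppose $\rho$ is regular and continuous in $P$. Then the following statements hold:
\begin{enumerate}
\item Every information state for $\rho$ has dimension at least $2d-1$;
\item Information states of dimension $2d-1$ exist at all times if and only if $\rho(\bA)=W_T(0)$ for every complete record, where $W_1=C_1(0,\cdot)$ and
\begin{equation}
\label{filter-general}
W_t(y)=\sigma_{t,y}\big[W_{t-1}(\cdot)+C_t(\cdot,y),\,B_t(\cdot\,|\,y)\big],\qquad y\in\supp\xi_t.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Being Lipschitz in $Z$, the form $\rho$ is jointly continuous, and so are its sections.

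Fix $t<T$ and an information state $S$ of dimension $k$. Let $\mathcal R$ be the convex set of records of length $t$ in which all weights are positive. For $y\in\Yc$, let $\bF_y$ be the continuation with zero costs whose only nonzero weights are $M_{t+1}(y,0)=1$ and $M_s(0,0)=1$ for $s>t+1$. It conditions on the event $y_t=y$. Define
\[
w(\bA)(y)=\rho(\bA\bF_y),\qquad \varPsi(\bA)=\big(\xi(\bA),w(\bA)\big).
\]
The mapping $\varPsi$ is continuous from $\mathcal R$ to the set $D$ of pairs $(\xi,w)$ in which $\xi$ is a positive probability vector and $w\in\Rb^d$. The set $D$ is open in an affine space of dimension $2d-1$. By Definition \ref{d:state}, $S(\bA)$ determines $\varPsi(\bA)$.

Fix a positive probability vector $\nu$. For $(\xi,w)\in D$, let $j_\nu(\xi,w)\in\mathcal R$ be the following record. For $s<t$, all rows of $M_s$ equal $\nu$, and $C_s=0$. All rows of $M_t$ equal $\xi$, and all rows of $C_t$ equal $w$. Regularity gives $\varPsi(j_\nu(\xi,w))=(\xi,w)$. Hence $S\circ j_\nu:D\to\Rb^k$ is continuous and injective, and (i) follows from the invariance of domain theorem.

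Suppose $k=2d-1$. By the same theorem, $S(j_\nu(D))$ is open. Consider the set
\[
E=\big\{\bA\in\mathcal R: S(\bA)=S\big(j_\nu(\varPsi(\bA))\big)\big\}.
\]
It is nonempty and closed in $\mathcal R$. If $S(\bA)=S(j_\nu(\xi,w))$, then $(\xi,w)=\varPsi(\bA)$. Thus $E$ is the preimage of $S(j_\nu(D))$, and it is also open. Since $\mathcal R$ is connected, $E=\mathcal R$. Consequently,
\begin{equation}
\label{replace}
\rho(\bA\bF)=\rho\big(j_\nu(\varPsi(\bA))\,\bF\big)
\end{equation}
for all $\bA\in\mathcal R$, all continuations $\bF$, and all positive $\nu$.

Take a complete record whose weights are all positive, except in the columns of $M_T$ that must vanish. Let $w_t=w(A_1,\dots,A_t)$. By regularity, $w_1=C_1(0,\cdot)$. For $t<T-1$, apply \eqref{replace} with the continuation $A_{t+1}\bF_y$, and let $\nu\to\delta_0$. In the limiting model on the right side, $y_t$ has law $B_{t+1}(\cdot\,|\,y)$, the variable $y_{t+1}$ equals $y$, and the other variables equal $0$. We obtain
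\[
w_{t+1}(y)=\sigma_{t+1,y}\big[w_t(\cdot)+C_{t+1}(\cdot,y),\,B_{t+1}(\cdot\,|\,y)\big].
\]
Hence $w_t=W_t$ for $t<T$. The same argument at $t=T-1$, with the continuation $A_T$, gives $\rho(\bA)=W_T(0)$.

An arbitrary complete record $\bA$ is a limit of such records $\bA^n$. The corresponding vectors $W_t^n$ are bounded, and we claim that they converge to $W_t$ on $\supp\xi_t$. Indeed, by induction, every accumulation point of $W^n_{t-1}$ agrees with $W_{t-1}$ on $\supp\xi_{t-1}$, which contains $\supp B_t(\cdot\,|\,y)$. The continuity and regularity of $\sigma_{t,y}$ then give the claim. Since $\xi_T=\delta_0$, we conclude that $\rho(\bA)=W_T(0)$.

Conversely, if $\rho$ is given by \eqref{filter-general}, then $(\xi_t,W_t)$ is an information state, as in Theorem~\ref{t:reverse}.
\end{proof}

\begin{corollary}
Suppose $\rho$ is regular, continuous in $P$, and equal to a risk-averse form $\sigma$ on models with a single random coordinate. If it has information states of dimension $2d-1$ at all times, then $\rho=\rev$ on all complete records.
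\end{corollary}

The agreement with $\sigma$ assumed here holds for every $\sigma^\prec$, for the static evaluation of the total cost by $\sigma$, and for all convex combinations and maxima of these forms.

\section{Arbitrary Orders of Disintegration}
\label{s:orders}

\begin{definition}
\label{d:height}
The \emph{height} $h_t$ of an order $\prec$ at time $t$ is the number of indices $s\in\{1,\dots,t\}$ such that $s\prec s'$ for all $s<s'\le t$. The height of the order is $h=\max_t h_t$.
\end{definition}

The reverse order is the only one of height $1$. The chronological order has $h_t=t$. The main result of this section is the following dichotomy.

\begin{theorem}
\label{t:dichotomy}
Let $\sigma$ be a risk-averse form. If $\sigma$ coincides on $\Yc$ with an entropic form, then $\sigma^\prec=\rev$ for every order. Otherwise, for every horizon, every order, and every time $t$, the least dimension $k_t$ of an information state for $\sigma^\prec$ satisfies
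\[
h_t/2<k_t\le 2d^2h_t.
\]
\end{theorem}

The first assertion follows from the tower property of conditional expectations, or of maxima. We prove the two bounds in turn.

\subsection{The Stack Filter}

We extend the order by placing $0$ and $T$ before all other indices. For a fixed $t$, let $s_1<\dots<s_{h_t}=t$ be the indices counted in Definition \ref{d:height}, and let $s_0=0$. Then
\begin{equation}
\label{first}
s_0\prec s_1\prec\dots\prec s_{h_t},\quad\text{and $s_j$ is the first element of $\{s_{j-1}+1,\dots,t\}$ in $\prec$.}
\end{equation}
Indeed, that first element is one of the counted indices, and $s_j$ precedes all the later ones.

We define a product of pairs by $(M,C)\star(M',C')=(MM',C'')$, where
\[
C''(y,y')=\sigma\Big[C(y,\cdot)+C'(\cdot,y'),\ \frac{M(y,\cdot)M'(\cdot,y')}{(MM')(y,y')}\Big],
\]
and $C''(y,y')=0$ if the denominator vanishes. In general, this product is not associative, and an order amounts to a bracketing of $A_1\star\dots\star A_T$. To describe it, call $(a,b)$, with $a<b$, a \emph{block} if all indices strictly between $a$ and $b$ come after both of them in $\prec$. Set $A_{a,a+1}=A_{a+1}$. For a longer block, set $A_{a,b}=A_{a,s}\star A_{s,b}$, where $s$ is the interior index that is first in $\prec$. We write $A_{a,b}=(M_{a,b},C_{a,b})$.

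By \eqref{first}, each $(s_{j-1},s_j)$ is a block. We call $(A_{s_0,s_1},\dots,A_{s_{h_t-1},s_{h_t}})$ the \emph{stack} at time $t$. Its update below follows the standard construction of Cartesian trees \cite{GBT}.

\begin{lemma}
\label{l:stack}
For every complete record, $\sigma^\prec(\bA)=C_{0,T}(0,0)$. The stack at time $t+1$ is obtained from the stack at time $t$ and from $A_{t+1}$ by $\star$-multiplications. It is an information state of dimension $2d^2h_t$ at time $t$.
\end{lemma}
\begin{proof}
Let $0=a_0<\dots<a_{j+1}=T$ list the indices $0,i_1,\dots,i_j,T$. We claim that the marginal law of the corresponding variables is proportional to $\prod_l M_{a_l,a_{l+1}}(y_{a_l},y_{a_{l+1}})$, and that $Z_j=\sum_l C_{a_l,a_{l+1}}(y_{a_l},y_{a_{l+1}})$ almost surely. This is clear for $j=T-1$. Assume it for $j$, and let $a$ and $b$ be the neighbors of $s=i_j$ in the list. Then $(a,b)$ is a block whose first interior index is $s$. Only the weights and costs of $A_{a,s}$ and $A_{s,b}$ involve $y_s$, and so the elimination of $y_s$ replaces them by $A_{a,s}\star A_{s,b}$. This proves the claim, and $j=0$ gives the first assertion.

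To update the stack, append $A_{t+1}$. Then, for $j=h_t,h_t-1,\dots,1$, as long as $t+1\prec s_j$, replace the last two entries $A_{s_{j-1},s_j}$ and $A_{s_j,t+1}$ by their product. By \eqref{first}, this product is $A_{s_{j-1},t+1}$. The result is the stack at time $t+1$, and at time $T$ it is the single pair $A_{0,T}$.

Thus the stack and a continuation determine the final risk. The belief is the normalized row $0$ of the product of the weights in the stack. Continuity follows from Lemma \ref{l:Lipschitz}.
\end{proof}

\subsection{The Lower Bound}

A \emph{trial} is a pair $(c,P)$, where $c\in\Rb^d$ and $P$ is a probability measure on $\Yc$ with $P(0)>0$. In a trial, the hidden state $0$ moves to $y$ with probability $P(y)$ at the cost $c(y)$. The other states stay in place at no cost. With a trial we associate the function
\[
H(v)=\sigma\big[c+v\1_{\{0\}},P\big],\qquad v\in\Rb.
\]
Let $\Hc$ be the set of these functions. It contains the identity and is closed under translations of the argument and of the value.

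\begin{lemma}
\label{l:trials}
Fix $t$, and for $j=1,\dots,h_t$ perform a trial with function $H_j$ at stage $s_{j-1}+1$. At the other stages up to $t$, keep the hidden state unchanged at no cost. At stage $t+1$, charge $z$ if $y_t=0$, and send every hidden state to $0$, where it stays at no cost. The resulting record satisfies
\[
\sigma^\prec(\bA)=H_1\circ\dots\circ H_{h_t}(z).
\]
\end{lemma}
\begin{proof}
The variables after time $t$ are constant. For $s_{j-1}<s<s_j$, the variable $y_s$ equals $y_{s_j}$, which precedes it by \eqref{first}. All these variables have Dirac conditional laws in Definition \ref{d:order} and can be omitted. The remaining variables $y_{s_1},\dots,y_{s_{h_t}}$ are ordered chronologically. Let $V_j$ be the conditional risk of the costs after stage $s_j$, given $y_{s_j}=0$. If $y_{s_j}\ne0$, these costs vanish. Hence $V_{h_t}=z$ and $V_{j-1}=H_j(V_j)$.
\end{proof}

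The members of $\Hc$ and their compositions are convex, nondecreasing, and $1$-Lipschitz. They tend to $+\infty$ at $+\infty$, because $\sigma$ dominates the expectation. For such a function, $H'$ denotes the right derivative, and $I_H$ is the interior of the set $\{H'>0\}$. We call $H$ \emph{elementary} if $1/H'$ coincides on $I_H$ with an exponential polynomial, that is, a finite sum $\sum_\lambda p_\lambda(v)e^{\lambda v}$ with distinct complex $\lambda$ and nonzero polynomials $p_\lambda$.

The next lemma is a rank argument, related in spirit to the proofs of nonexistence of finite-dimensional filters in \cite{CM}.

\begin{lemma}
\label{l:rank}
If a composition $H$ of two members of $\Hc$ is not elementary, then every information state for $\sigma^\prec$ at time $t$ has dimension at least $\lfloor h_t/2\rfloor+1$.
\end{lemma}
\begin{proof}
Let $m=\lfloor h_t/2\rfloor$; the case $m=0$ is trivial. Choose $I=[v_0,\infty)\subset I_H$ on which $r=1/H'$ is not an exponential polynomial. Such a half-line exists by the uniqueness of analytic continuation. The translates $r(\cdot+\theta)$, $\theta\ge0$, span an infinite-dimensional space of functions on $I$. Otherwise, the translations would act on this space as a right-continuous matrix semigroup $e^{\theta D}$, and $r(v_0+\theta)=(e^{\theta D}r)(v_0)$ would be an exponential polynomial.

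For $a=(a_0,\dots,a_m)$, define
\[
G_0(z)=z+a_0,\qquad G_j(z)=H(G_{j-1}(z))+a_j,\quad j=1,\dots,m.
\]
By Lemma \ref{l:trials}, there are records $\bA(a)$ of length $t$ and continuations $\bF^z$ such that $\sigma^\prec(\bA(a)\bF^z)=G_m(z)$. The weights of $\bA(a)$ are fixed, and its costs are affine in $a$.

We choose $a_0,a_1,\dots$ successively so that each $G_j$ maps $I$ into $I$, and the functions $1/G_0',\dots,1/G_m'$ are linearly independent on $I$. Once $a_0,\dots,a_{j-1}$ are fixed, we can write $G_j=\bar G_j+\theta$. Here $\bar G_j$ is a fixed increasing bijection of $I$ with positive right derivative, and $\theta\ge0$ is at our disposal through $a_j$. Then
\[
1/G_{j+1}'=r(\bar G_j+\theta)\big/\bar G_j'.
\]
As $\theta$ varies, these functions span an infinite-dimensional space. The functions $1/G_0',\dots,1/G_j'$ do not depend on $\theta$, and so some $\theta$ puts $1/G'_{j+1}$ outside their span. Denote the resulting parameter by $a^*$.

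For all but countably many $z\in I$, the function $H$ is differentiable at $G_0(z),\dots,G_{m-1}(z)$. For these $z$, the value $G_m(z)$ is differentiable in $a$ at $a^*$, and
\[
\partial G_m(z)/\partial a_j=G_m'(z)/G_j'(z).
\]
By right continuity, the removal of a countable set preserves linear independence. We can therefore choose such points $z_0,\dots,z_m$ for which the mapping $a\mapsto(G_m(z_0),\dots,G_m(z_m))$ has a nonsingular derivative at $a^*$. This mapping separates antipodal points on every sufficiently small sphere centered at $a^*$.

If $S$ were an information state of dimension at most $m$, the Borsuk--Ulam theorem would give two antipodal points of that sphere with equal values of $S(\bA(a))$. They would have the same function $G_m$, a contradiction.
\end{proof}

It remains to identify the forms to which Lemma \ref{l:rank} does not apply.

\begin{lemma}
\label{l:elementary}
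Suppose all compositions of two members of $\Hc$ are elementary. Then $\gamma>0$ exists such that, for every $H\in\Hc$, the function $1/H'$ on $I_H$ is either constant or equal to $1+be^{-\gamma v}$ with $b>0$.
\end{lemma}
\begin{proof}
We use the standard fact that the complex span of the translates of $\sum_\lambda p_\lambda(v)e^{\lambda v}$ contains $v^je^{\lambda v}$ for all $j\le\deg p_\lambda$.

Since $\Hc$ contains the identity, every $H\in\Hc$ is elementary. Let $r_H$ be the entire extension of $1/H'$. It is nonincreasing on $I_H$ and has a limit $\omega\ge1$ at $+\infty$. All translates of $r_H-\omega$ tend to $0$, and hence
\[
r_H(v)=\omega+\sum_{\lambda\in\varLambda_H}p_\lambda(v)e^{\lambda v},\qquad \operatorname{Re}\lambda<0\ \text{ for }\lambda\in\varLambda_H.
\]
If $r_H$ is not constant, it has a complex zero, because a zero-free entire function of exponential type is a multiple of a single exponential.

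Let $H,G\in\Hc$ have nonconstant $r_H$ and $r_G$. Let $\lambda\in\varLambda_H$, and let $\zeta$ be a zero of $r_G$. For every real $a$, the function $H(G(\cdot)+a)$ is elementary. Thus $r_H(G(v)+a)\,r_G(v)$ agrees with an entire function for large real $v$. Taking finite linear combinations over $a$, we see that the same is true of $e^{\lambda G}r_G$. Hence $e^{\lambda G}$ extends to a meromorphic function $f$ such that $fr_G$ is entire and
\[
f'/f=\lambda/r_G.
\]
A logarithmic derivative has only simple poles, and its residue is the order of the function. Therefore $\zeta$ is a simple zero of $r_G$, the function $f$ has at most a simple pole at $\zeta$, and
\begin{equation}
\label{integer}
\lambda/r_G'(\zeta)\in\{-1,1,2,3,\dots\}.
\end{equation}
Moreover, $p_\lambda$ is constant. Otherwise $Ge^{\lambda G}r_G$ would also extend to an entire function. Then $G$ would extend to a meromorphic function whose derivative $1/r_G$ has a nonzero residue, which is impossible.

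Now take $G=H$. By \eqref{integer}, the set $\varLambda_H$ lies on a line through the origin. It is closed under conjugation and lies in the open left half-plane, and so it consists of negative real numbers. It follows that $r_H'(\zeta)$ is real at every zero $\zeta$. It also follows that $r_H(v)=\varPi(e^{-\mu v})$ for some $\mu>0$ and a nonconstant polynomial $\varPi$ with simple roots and $\varPi(0)=\omega$. The residues of $1/(x\varPi(x))$ sum to zero:
\[
\frac1\omega+\sum_{\varPi(x)=0}\frac1{x\varPi'(x)}=0.
\]
Since $r_H'(\zeta)=-\mu x\varPi'(x)$ for $x=e^{-\mu\zeta}$, some zero $\zeta$ has $r_H'(\zeta)>0$. For this zero, \eqref{integer} forces $\lambda=-r_H'(\zeta)$ for every $\lambda\in\varLambda_H$. Thus $r_H(v)=\omega+be^{-\gamma_Hv}$ with $\gamma_H=r_H'(\zeta)$, and $b>0$ by monotonicity. Direct differentiation gives $r_H'(\zeta)=\gamma_H\omega$, and so $\omega=1$.

Finally, for two such functions $H$ and $G$, relation \eqref{integer} gives $-\gamma_H/\gamma_G=-1$.
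\end{proof}

\begin{lemma}
\label{l:entropic}
Under the assumption of Lemma \ref{l:elementary}, $\sigma$ coincides on $\Yc$ with an entropic form.
\end{lemma}
\begin{proof}
For $p\in(0,1)$, let $\phi_p(v)=\sigma[v\1_E,P]$, where $P(E)=p$. Then $\phi_p\in\Hc$, and
\[
\phi_p(0)=0,\qquad \phi_p(v)\ge pv,\qquad \phi_{1-p}(v)=v+\phi_p(-v).
\]
If $I_{\phi_p}=\Rb$, then $\phi_p$ is smooth by Lemma \ref{l:elementary}, and $\phi_p'(0)=p$. Hence $\phi_p(v)$ equals $pv$ or $\gamma^{-1}\log(1-p+pe^{\gamma v})$. Otherwise, $\phi_p$ is constant near $-\infty$. Then $\phi_{1-p}$ has slope $1$ near $+\infty$, and by Lemma \ref{l:elementary} its only slopes are $0$ and $1$. The same is true of $\phi_p$, and since $p$ is a subgradient at $0$, we get $\phi_p(v)=v_+$. By Lemma \ref{l:Lipschitz}, each of these three alternatives holds on a closed subset of $(0,1)$. The subsets are disjoint, and so one alternative holds for all $p$.

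If $\phi_p(v)=pv$, letting $v\to\infty$ in \eqref{Kusuoka} shows that every $g\in\Gc$ is the identity. Thus $\sigma$ is the expectation. If $\phi_p(v)=v_+$, monotonicity shows that $\sigma$ is the maximum over the support.

In the remaining case, fix $P$ with full support on $\Yc$. This is no restriction, by law invariance, because atoms can be split. Define
\[
N(x)=\exp\big(\gamma\,\sigma[\gamma^{-1}\log x,P]\big),\qquad x\in(0,\infty)^d.
\]
This function is locally Lipschitz and positively homogeneous of degree one. Fix all coordinates except $x_y$. Bounding the other coordinates by their minimum and their maximum, and using the formula for $\phi_p$, we get $N(x)=P(y)x_y+O(1)$ as $x_y\to\infty$. By law invariance, Lemma \ref{l:elementary} applies to each coordinate. It shows that, after a possible initial interval on which it is constant, $N$ is a multiple of a power of $x_y$ or of $x_y+b$. Therefore $\partial N/\partial x_y\in\{0,P(y)\}$ wherever this derivative exists.

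By Euler's identity, for almost every $x$ there is a set $E\subset\Yc$ such that $N(x)=\sum_{y\in E}P(y)x_y$. By continuity, this holds for every $x$. The sum over $\Yc$ is strictly larger than all the other sums. Hence the set on which it equals $N$ is both open and closed. This set contains $\1$, and so $N(x)=\sum_yP(y)x_y$ everywhere.
\end{proof}

Lemmas \ref{l:stack}, \ref{l:rank}, and \ref{l:entropic} complete the proof of Theorem \ref{t:dichotomy}.

\section{Complexity of Risk-Averse Control}
\label{s:complexity}

Information states are exact and serve all systems at once. We now show that the height also matters when a single system is to be controlled approximately, with no continuity required of the controller.

In this section, $\rho=\sigma^\prec$ and $|c_t|\le1$. A \emph{controller with $N$ memory states} starts from a fixed $m_0$, selects $u_t$ as a function of $(t,m_{t-1},x_{t-1})$, and computes $m_t\in\{1,\dots,N\}$ as a function of $(t,m_{t-1},x_{t-1},x_t)$. It is \emph{$\varepsilon$-optimal} if its value exceeds $\min_\pi J(\pi)$ by at most $\varepsilon$.

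\subsection{Bounded Height}

\begin{theorem}
\label{t:scheme}
Let $\sigma$ and $\tau$ be risk averse, let the order have height $h$, and let all nonzero transition probabilities be at least $2^{-L}$, where $L\ge1$. For every $\varepsilon\in(0,1)$, an $\varepsilon$-optimal controller exists with at most
\[
N=\big(C_0LT^4/\varepsilon\big)^{2d^2h}
\]
memory states, where $C_0$ is an absolute constant. The controller, and the optimal value to within $\varepsilon$, can be computed with $N\cdot\mathrm{poly}(T,d,|\Xc|,|\Uc|,L,1/\varepsilon)$ arithmetic operations and evaluations of $\sigma$ and $\tau$. For the reverse order, the exponent can be replaced by $2d$.
\end{theorem}
\begin{proof}
Set $\delta=\varepsilon/(20T^3)$. We run the stack filter and round every incoming pair and every product. Nonzero weights are rounded down to powers of $1+\delta$, and costs are rounded toward zero to multiples of $\delta$.

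A stack entry that covers $l$ stages results from $2l-1$ roundings. Its weights lie between $e^{-2l\delta}$ and $1$ times the exact ones, and its costs lie in $[-l,l]$. Hence every conditional law used in a product, every belief, and every law $Q_t$ is within a factor $e^{\pm2T\delta}$ of the exact one.

By Lemma \ref{l:Lipschitz}, the error in the costs of a product is at most the sum of the errors in its factors plus $4T^2\delta$. Each rounding adds at most $\delta$. Thus the error in $J_T$ is at most $6T^3\delta$. Each application of $\tau$ in \eqref{criterion} adds at most $4T^2\delta$. For every policy, the rounded criterion is therefore within $10T^3\delta=\varepsilon/2$ of $J(\pi)$.

As in Theorem \ref{t:reverse}(iii), dynamic programming on the observed state and the rounded stack minimizes the rounded criterion over all policies. The resulting controller is $\varepsilon$-optimal. The nonzero rounded weights lie in $[e^{-1}2^{-LT},1]$, and so each of the at most $2d^2h$ numbers in the stack takes $O(LT/\delta)$ values. For the reverse order, the stack has one entry, and only its row $0$ is ever needed.
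\end{proof}

No mixing or observability condition is used. The forms $\sigma$ and $\tau$ need not be continuous on the boundary of the simplex either.

\subsection{Unbounded Height}

For a coherent form $\sigma$ and an event $E$ of probability $p$, we write
\[
\beta_+(p)=\sigma[\1_E,P],\qquad \beta_-(p)=-\sigma[-\1_E,P].
\]
Then $0\le\beta_-(p)\le p\le\beta_+(p)$. We assume that, for some $\vartheta>0$,
\begin{equation}
\label{tail}
\beta_+(p)=O\big((\log 1/p)^{-\vartheta}\big)\quad\text{as } p\to0.
\end{equation}
A coherent risk measure that is finite on $\mathcal L_r$ with $r<\infty$ is norm continuous \cite{RS}, and so it has $\beta_+(p)=O(p^{1/r})$. Thus \eqref{tail} holds for the Average Value at Risk, for mean--semideviation measures of every finite order, and for expectiles.

\begin{theorem}
\label{t:hard}
Suppose $\sigma$ is coherent, satisfies \eqref{tail}, and is not the expectation. Let $\tau$ be any risk-averse form. Then the following statements hold for $d=2$:
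\begin{enumerate}
\item Let the order have height $h\ge5$, and let $n=\lfloor(h-1)/4\rfloor$. For every integer $q\ge2$, a system of size polynomial in $T$ and $q$ exists in which every $\varepsilon_0n^{-6}q^{-2}$-optimal controller has at least $q^n/2$ memory states. The constant $\varepsilon_0>0$ depends only on $\sigma$.
\item Suppose $\sigma$ can be evaluated to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Then, for the chronological order, it is PSPACE-hard to approximate the optimal value to within $\varepsilon$, with $1/\varepsilon$ given in unary.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show how to store $n$ numbers in the latent costs so that any one of them can be tested later.

Consider a trial with $P(1)=p$, $c(0)=0$, and $c(1)=a$. Its function is $H(v)=v+\psi(a-v)$, where, by homogeneity,
\[
\psi(x)=\tfrac12(\beta_++\beta_-)x+\tfrac12(\beta_+-\beta_-)|x|.
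\]
The function $\psi$ is $\beta_+$-Lipschitz. Take $3n$ such trials with costs $a_1,\dots,a_{3n}\in[0,6n]$, and a final charge $z\in[0,6n]$. All intermediate values in the composition of Lemma \ref{l:trials} lie in $[0,6n]$, and each trial changes the value by at most $6n\beta_+$. They are therefore within $18n^2\beta_+$ of $z$, and
\begin{equation}
\label{linear}
\Big|H_1\circ\dots\circ H_{3n}(z)-z-\sum_{j=1}^{3n}\psi(a_j-z)\Big|\le54n^3\beta_+^2.
\end{equation}

To store numbers $b_1,\dots,b_n\in\{1/q,2/q,\dots,1\}$, we use for each $b_l$ three trials with the costs
\[
4l-b_l/2,\qquad 4l+b_l,\qquad 4l+2-b_l/2.
\]
Their sum does not depend on $b_l$. To test whether $b_i=k$, where $k\in\{1/q,\dots,1\}$, we take $z=4i+k$. For $l\ne i$, the three costs lie on one side of $z$, and so the sum of their distances to $z$ does not depend on $b_l$. For $l=i$, this sum is $2+|b_i-k|$. Thus
\[
z+\sum_j\psi(a_j-z)=F(i,k)+\tfrac12(\beta_+-\beta_-)|b_i-k|,
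\]
where $F(i,k)$ is an explicit affine function of $\beta_\pm$ that does not depend on $b$. At the stage of the test, we subtract from the cost, in both hidden states, a rational number within $n^3\beta_+^2$ of $F(i,k)$. By \eqref{linear}, the final risk is then within $55n^3\beta_+^2$ of $\frac12(\beta_+-\beta_-)|b_i-k|$.

Next, we choose $p$. Since $\sigma$ is not the expectation, some $g\in\Gc$ has $g(1/2)>1/2$. Homogeneity and concavity give $\beta_+(p)\ge g(p)\ge2g(1/2)p$ for $p\le1/2$. Since $\beta_-(p)\le p$, a constant $\theta\in(0,1)$ exists such that $\frac12(\beta_+-\beta_-)\ge\theta\beta_+$ for these $p$. Subadditivity gives $\beta_+(p/2)\ge\beta_+(p)/2$. Hence, for every $\eta\in(0,1)$, we can find a negative integer power $p$ of $2$ with
\[
\frac{\theta\eta}{220n^3q}\le\beta_+(p)\le\frac{\theta\eta}{55n^3q}.
\]
By \eqref{tail}, $\log(1/p)$ is polynomial in $n$, $q$, and $1/\eta$. All costs are now at most $7n$ in absolute value, and we divide them by $7n$. With $\varDelta=(\beta_+-\beta_-)/(14nq)$, we obtain
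\begin{equation}
\label{gap}
|J_T|\le\eta\varDelta\ \text{ if } k=b_i,\qquad
J_T\ge(1-\eta)\varDelta\ \text{ if } k\ne b_i,\qquad
\varDelta\ge\frac{\theta^2\eta}{1540\,n^4q^2}.
\end{equation}
In both systems below, the observations do not depend on the hidden state. Thus the weights of their records are scalar multiples of those in Lemma \ref{l:trials}, and \eqref{gap} applies. The form $\tau$ lies between the expectation and the maximum. Therefore,
\begin{equation}
\label{values}
J(\pi)\ge\varDelta\big(\Pr\{k\ne b_i\}-\eta\big),\qquad\text{and}\qquad J(\pi)\le\eta\varDelta\ \text{ if }\Pr\{k\ne b_i\}=0.
\end{equation}

To prove (i), choose $t$ with $h_t=h$, and use the first $4n+1$ trial stages of Lemma \ref{l:trials} as follows. For each $l$, one stage draws $b_l$ uniformly and displays it in the observed state. The next three store it, after which the observed state becomes blank. The last of these stages draws $i$ uniformly and displays it. At the drawing stages the hidden state is unchanged, and at all unused stages up to $t$ nothing changes. The only control is $k$, which is chosen at stage $t+1$.

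Set $\eta=1/(6n)$, so that $\eta\varDelta\ge\varepsilon_0n^{-6}q^{-2}$ for a suitable $\varepsilon_0$. A policy with full memory always answers $k=b_i$. By \eqref{values}, every $\eta\varDelta$-optimal controller has $\Pr\{k\ne b_i\}\le3\eta=1/(2n)$. Consequently, for at least half of the $q^n$ vectors $b$, it answers correctly for all $i$. Each such vector is determined by the memory state just before $i$ is drawn. This proves (i).

For (ii), consider a Boolean formula in conjunctive normal form with $n$ variables and $m$ clauses. The variables are set in a given sequence, each either by a player or by a fair coin. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$ from those that no strategy satisfies with probability above $1/2$. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness \cite{Shamir}. The final test of the verifier can be written in conjunctive normal form, with auxiliary variables that the player sets at the end.

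We use the preceding system with $q=2$, and we let the control choose $b_l$ for the variables of the player. Instead of an index, a uniformly random clause is displayed. The last control selects one of its literals, which is a test $b_i=k$. Set $\eta=1/(10m)$. For formulas of the first kind, the optimal value is at most $\eta\varDelta$. For those of the second kind, every policy has $\Pr\{k\ne b_i\}\ge1/(2m)$, and by \eqref{values} the optimal value is at least $4\eta\varDelta$. The gap is inverse polynomial. The choice of $p$, the numbers $F(i,k)$, and the threshold require $\beta_\pm$ only to inverse polynomial accuracy. Thus the reduction takes polynomial time.
\end{proof}

Combining Theorem \ref{t:scheme} with Theorem \ref{t:hard}(i), in which we let $q\to\infty$, we obtain the following characterization.

\begin{corollary}
Let $\sigma$ and $\tau$ be as in Theorem \ref{t:hard}, and fix $d\ge2$. A family of orders admits $\varepsilon$-optimal controllers whose number of memory states is polynomial in the size of the system and in $1/\varepsilon$ if and only if the heights of these orders are bounded.
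\end{corollary}

\section{Conclusions}

For the expectation and the other entropic forms, the order in which hidden variables are disintegrated has no effect. For every other law invariant convex risk measure, it determines how much a filter has to remember. The reverse order extends the classical information state to all these measures, and it is the only way for a continuous regular risk form to attain the least possible dimension. For the usual coherent measures and two hidden states, reversing the order turns a PSPACE-hard approximation problem into one with a fully polynomial scheme.

Like other nested criteria, $\rev$ is in general not a function of the law of the total cost alone. Our results do not provide an algorithm for the static Average Value at Risk of that cost. They are also limited to finite spaces and finite horizons. The extension of the reverse filter to long-run criteria and to continuous time remains open.

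\end{document}
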